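\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{remarks}[definition]{Remarks}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill $\blacksquare$\medskip}

\newcommand{\lfi}{{\bf LFI}}
\newcommand{\lfis}{{\bf LFI}s}
\newcommand{\rcbr}{{\bf RCbr}}
\newcommand{\rcie}{{\bf RCie}}
\newcommand{\cons}{{\circ}}
\newcommand{\sneg}{{\sim}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Paraconsistent Belief Revision: Representation Theorems for Entrenchment-Based AGM$\circ$ Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
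We characterize entrenchment-based contraction in the paraconsistent system AGM$\circ$, over the self-extensional logics \rcbr\ and \rcie. Coniglio, Figallo and Testa showed that their entrenchment orderings induce contractions satisfying six basic and two supplementary postulates. We observe that no non-trivial belief set has such an ordering, and that the same construction yields the eight postulates once one clause of their dominance condition is deleted. For this weaker notion of entrenchment we prove the converse on \emph{tame} belief sets, which include every belief set contained in a non-trivial finitely axiomatizable one: each contraction satisfying the eight postulates comes from a unique entrenchment, given by an explicit formula. On arbitrary belief sets, the entrenchment-based contractions are characterized by the basic postulates and an infinite sequence of chain postulates. No set of postulates, each comparing at most a fixed number of contraction outcomes, characterizes them on all belief sets.
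\end{abstract}

\section{Introduction}

In a \emph{Logic of Formal Inconsistency} (\lfi), a contradiction $\alpha,\neg\alpha$ need not trivialize a theory, but it does so when the theory also contains the consistency statement $\cons\alpha$ \cite{cc}. The system AGM$\circ$ of Testa, Coniglio and Ribeiro \cite{tcr} uses this connective to modify the AGM theory of belief change \cite{agm}. An agent who accepts $\cons\alpha$ treats $\alpha$ as \emph{irrevocable}, and a request to contract by $\alpha$ leaves her beliefs as they were.

In the classical theory, G\"ardenfors and Makinson \cite{gm} established a one-to-one correspondence between orderings of \emph{epistemic entrenchment} and contractions satisfying the basic and supplementary postulates. Coniglio, Figallo and Testa \cite{cft} brought entrenchment to AGM$\circ$ by means of the logics \rcbr\ and \rcie, which belong to the family of \lfis\ with replacement of \cite{ccf}. Their main result \cite[Theorem~6.4]{cft} goes from orderings to operators: an entrenchment induces a contraction satisfying six basic postulates, a weak form of conjunctive overlap, and conjunctive inclusion. Later work has dealt with abductive expansion over \rcbr\ \cite{eliano} and with decidability and paraconsistency in the same family of logics \cite{cm}. To our knowledge, the passage from operators to orderings has not been obtained.

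There are two obstacles. The first lies in the definition of entrenchment in \cite{cft}, which puts every sentence believed to be consistent at the top of the ordering. The falsum is provably consistent, and as a result only the trivial belief set has an entrenchment in that sense (Proposition~\ref{collapse}). We delete the responsible clause, keeping the other conditions on the ordering, the construction of the contraction, and all eight postulates.

The second obstacle is more substantial. The classical proof compares $\alpha$ with $\beta$ by contracting $\alpha\land\beta$. In AGM$\circ$ that conjunction may be irrevocable even when both conjuncts are revocable, and then the contraction reveals nothing. So one has to know which consistency statements a belief set can contain. We study this question by twisting the negation on the square of the Lindenbaum algebra.

Our main result concerns \emph{tame} belief sets: those contained in a non-trivial theory having a set of axioms in which some variable occurs only finitely often. Every non-trivial finitely axiomatizable belief set is tame, and so is everything obtained from it by successive contractions. On a tame belief set, the eight postulates of \cite{cft} characterize entrenchment-based contraction, and the entrenchment is unique (Theorem~\ref{tame-rep}). For arbitrary belief sets we give a characterization by a sequence of \emph{chain postulates} (Theorem~\ref{general-rep}). In that generality the eight postulates are insufficient, as is any set of postulates each of which compares at most a fixed number of outcomes (Theorem~\ref{sharp} and Corollary~\ref{width}). All results hold for both \rcbr\ and \rcie.

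The chain postulates and the proof of Theorem~\ref{general-rep} adapt the theory of revealed preference on arbitrary domains, due to Richter \cite{richter} and B.~Hansson \cite{bhansson}. Related acyclicity conditions appear in belief revision in \cite{bonanno,dp,frs}. Impossibility results for finite characterizations are known for other classes of operators \cite{schlechta,bennaim,ty}, and from the first two of these works we take the strategy of using long cycles. What is specific to the present paper is the analysis of revocability in Section~\ref{sect:balfi}, by which we show that the logic excludes such cycles on tame belief sets and permits arbitrarily long ones elsewhere.

\section{Formal Background}

Let $\mathfrak{Fm}$ be the set of formulas built from denumerably many variables with $\land,\lor,\to,\neg,\cons$. The logic \rcbr\ extends positive classical logic by the axioms
\[
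\alpha\lor\neg\alpha,\qquad \cons\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad \cons\alpha\lor(\alpha\land\neg\alpha),\qquad \alpha\leftrightarrow\neg\neg\alpha,
\]
and by rules that lead from a theorem $\alpha\leftrightarrow\beta$ to the theorems $\neg\alpha\leftrightarrow\neg\beta$ and $\cons\alpha\leftrightarrow\cons\beta$. In \rcie\ the third axiom is strengthened to $\neg\cons\alpha\to(\alpha\land\neg\alpha)$. Throughout, $\mathbf L$ is either of these two logics. We write $\Gamma\vdash\alpha$ if $\alpha$, or some implication $(\gamma_1\land\dots\land\gamma_n)\to\alpha$ with all $\gamma_i\in\Gamma$, is a theorem of $\mathbf L$. The associated consequence operator is $Cn$, and $\equiv$ is provable equivalence. We abbreviate $\bot:=p\land\neg p\land\cons p$, $\sneg\alpha:=\alpha\to\bot$ and $\top:=\sneg\bot$.

In a Boolean algebra we use $\sqcap,\sqcup,-,0,1$ for the operations, $\oplus$ for symmetric difference and $\sqsubset$ for the strict order. The algebraic models of $\mathbf L$ are called \emph{Boolean algebras with \lfi\ operators} (BALFIs). The following description is equivalent to that of \cite[Definition~3.7]{cft}.

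\begin{definition}
A \emph{negation} on a Boolean algebra is a map $\nu$ such that $\nu\nu x=x$ and $x\sqcup\nu x=1$ for all $x$. An element $x$ is \emph{consistent} if $x\sqcap\nu x=0$, that is, if $\nu x=-x$; otherwise it is \emph{inconsistent}. A \emph{BALFI for \rcbr} is a Boolean algebra with a negation $\nu$, interpreting $\neg$, and with $\cons x:=-(x\sqcap\nu x)$. It is a \emph{BALFI for \rcie} if every element of the form $\cons x$ is consistent.
\end{definition}

The theorems of $\mathbf L$ are exactly the formulas that always take the value $1$ in the BALFIs for $\mathbf L$ \cite[Theorem~3.9]{cft}. Hence the Lindenbaum algebra $\F=\mathfrak{Fm}/{\equiv}$ is the free BALFI for $\mathbf L$ on the variables. We identify a formula with its class whenever convenient, and denote the negation of $\F$ by $\neg$. Substitutions induce endomorphisms of $\F$. For a set $V$ of variables, $\F_V$ is the subalgebra generated by $V$. For a variable $q$, $\F^q$ is the subalgebra generated by all variables other than $q$.

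A \emph{belief set} is a set $K=Cn(K)$, or equivalently a filter of $\F$. The \emph{trivial} one is $K_\bot=\mathfrak{Fm}$, and $K+\alpha:=Cn(K\cup\{\alpha\})$. A \emph{world} is an ultrafilter of $\F$. If $\alpha\notin K$, then some world includes $K$ and omits $\alpha$.

\begin{remarks}\label{basic}
\rm (1) In a BALFI, $x$ is consistent iff $\nu x$ is. Since $0\sqcup\nu0=1$, we have $\nu0=1$ and $\nu1=0$. Thus $\cons\bot$ and $\cons\top$ are theorems.\\[1mm]
(2) The Boolean algebra $\F$ is atomless. Indeed, let $x\neq0$ be given by a formula without the variable $s$. Substituting $1$ or $0$ for $s$ shows that $x\sqcap s\neq0$ and $x\sqcap-s\neq0$.
\end{remarks}

\begin{definition}
A sentence $\alpha$ is \emph{irrevocable} in a belief set $K$, written $I_K(\alpha)$, if $\cons\alpha\in K$. Otherwise it is \emph{revocable}, written $R_K(\alpha)$. We put
\[
D_K=\{\alpha\in K: R_K(\alpha)\},\qquad S_K=\{\alpha\in K: I_K(\alpha)\}.
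\]
The members of $S_K$ are the \emph{strongly accepted} sentences.
\end{definition}

In \cite{cft} theorems are also declared irrevocable. By Remarks~\ref{basic}(1), this makes no difference.

\section{Some BALFIs for establishing revocability}\label{sect:balfi}

To prove that $\alpha$ is revocable in $K$, it suffices to find a world that includes $K$ and contains both $\alpha$ and $\neg\alpha$. We shall produce such worlds by altering the negation at a few chosen sentences. The starting point is an abstract form of the model on half-lines of integers in \cite[Proposition~3.11]{cft}.

\begin{lemma}\label{shift}
Let $(x_k)_{k\in\mathbb Z}$ be a strictly decreasing sequence in a Boolean algebra. The map that exchanges $x_k$ with $-x_{k+1}$ for each $k$, and sends every other element to its complement, is a negation.
\end{lemma}
\begin{proof}
The $x_k$ are non-zero and pairwise comparable, so $x_k\neq-x_j$ for all $j,k$. The set of all $x_k$ and $-x_k$ is closed under complement. Hence the map is a well-defined involution. Finally, $x_k\sqcup-x_{k+1}=1$ because $x_{k+1}\sqsubset x_k$.
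\end{proof}

\begin{lemma}\label{local}
Let $w$ be a world and $x\in w$, with $x\neq1$. There is a negation $\nu$ on the Boolean algebra $\F$ such that $\nu x\in w$.
\end{lemma}
\begin{proof}
Split $x$ into two disjoint non-zero parts, and let $x_1$ be one that is not in $w$. Then $0\sqsubset x_1\sqsubset x_0:=x\sqsubset1$. As $\F$ is atomless, $x_0,x_1$ extend to a strictly decreasing sequence indexed by $\mathbb Z$. Lemma~\ref{shift} gives a negation with $\nu x=-x_1\in w$.
\end{proof}

\begin{lemma}\label{incons}
Let $a,b\in\F_V$ with $a\sqsubset b$, and let $s\notin V$ be a variable. Then $a\sqcup(b\sqcap s)$ is inconsistent in $\F$. In particular, every variable is inconsistent.
\end{lemma}
\begin{proof}
In the Boolean algebra $\F^{\mathbb Z}$ put $u_k(i)=b$ for $i\geq k$ and $u_k(i)=a$ for $i<k$. Take the negation given by Lemma~\ref{shift} for $(u_k)$, and redefine it on the constant sequences so that it acts there as $\neg$. No $u_k$ or $-u_k$ is constant, and the constants are closed under $-$ and $\neg$. So the result is again a negation $\nu$.

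Suppose that $\mathbf L=\rcie$. If $y$ is one of the $u_k$ or $-u_k$, then $\cons y$ differs from $1$ at exactly one coordinate. It is therefore neither constant nor of the form $u_j$ or $-u_j$, and so it is consistent. For any other $y$, the element $\cons y$ is a constant with value $1$ or $\cons c$ for some $c\in\F$, and is consistent too. In either case, then, we have a BALFI for $\mathbf L$.

Evaluate $s$ as $u_0$, and each other variable as the corresponding constant sequence. Then $a\sqcup(b\sqcap s)$ gets the value $u_0$, and $u_0\sqcap\nu u_0=u_0\sqcap-u_1\neq0$. Homomorphisms preserve consistency, so the claim follows. For the last assertion take $a=0$ and $b=1$.
\end{proof}

The next lemma allows different sentences to be negated in different ways, without loss of replacement.

\begin{lemma}\label{twist}
For each $x\in\F$ let $\nu_x$ be a negation on the Boolean algebra $\F$. Suppose that $\nu_{\neg x}=\nu_x$ for all $x$, and that $\nu_x$ is the Boolean complement whenever $x$ is consistent in $\F$. Then there is a Boolean endomorphism $t$ of $\F$ that fixes every variable and satisfies
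\[
t(\neg x)=\nu_x(tx)\qquad\text{for all }x\in\F.
\]
\end{lemma}
\begin{proof}
On $\F\times\F$ define $N(x,y)=(\neg x,\nu_xy)$. Then $NN(x,y)=(x,\nu_{\neg x}\nu_xy)=(x,y)$ and $(x,y)\sqcup N(x,y)=(1,1)$, so $N$ is a negation. If $\mathbf L=\rcie$, the first coordinate $\cons x$ of $\cons(x,y)$ is consistent, and so $N$ sends $\cons(x,y)$ to its complement. Thus we have a BALFI for $\mathbf L$.

Let $h$ be the homomorphism from $\F$ to this BALFI with $h(p)=(p,p)$ for each variable $p$. The first projection is a homomorphism of BALFIs, and its composite with $h$ fixes the variables. Hence $h(x)=(x,tx)$ for a Boolean endomorphism $t$ fixing the variables. The second coordinate of $h(\neg x)=Nh(x)$ is the required equation.
\end{proof}

Our first application shows that, under a mild hypothesis, revocable beliefs are plentiful.

\begin{definition}
A belief set $K$ is \emph{tame} if $K\subseteq Cn(\Gamma)\neq K_\bot$ for some set of formulas $\Gamma$ such that at least one variable occurs in only finitely many members of $\Gamma$.
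\end{definition}

\begin{proposition}\label{split}
Let $K$ be tame, let $V$ be a finite set of variables, and let $w_1,\dots,w_n$ be worlds, $n\geq0$. There is a formula $\theta$, belonging to none of the $w_i$, such that
\[
\beta\land(\alpha\lor\eta)\in D_K
\]
whenever $\eta\in\{\theta,\sneg\theta\}$, $\alpha,\beta\in K\cap\F_V$ and $\beta\nvdash\alpha$. In particular, $\alpha\lor\theta$ and $\alpha\lor\sneg\theta$ belong to $D_K$ for every non-theorem $\alpha\in K\cap\F_V$.
\end{proposition}
\begin{proof}
Let $\Gamma$ and the variable $q$ witness tameness. Enlarging the finite set $V$, we may assume that $q\in V$ and $\Gamma\subseteq\F_V\cup\F^q$. There are infinitely many variables outside $V$, so two distinct ones $r_1,r_2$ belong to exactly the same $w_i$. Take a third variable $s\notin V$ and put
\[
\theta=(r_1\oplus r_2)\sqcap(s\oplus q).
\]
No $w_i$ contains $r_1\oplus r_2$, so none contains $\theta$.

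Fix $\eta,\alpha,\beta$ as in the statement. Put $a=\alpha\land\beta$ and $b=\beta$, so that $a\sqsubset b$. The sentence under consideration is $x=a\sqcup(b\sqcap\eta)$, and it lies in $K$ because $a$ does. For $z\in\F$ let $\sigma_z$ be the substitution
\[
r_1\mapsto1,\qquad r_2\mapsto0,\qquad
s\mapsto\begin{cases}z\oplus q&\text{if }\eta=\theta,\\ (-z)\oplus q&\text{if }\eta=\sneg\theta,\end{cases}
\]
which fixes the remaining variables. It fixes $\F_V$ pointwise and sends $\eta$ to $z$. Hence $\sigma_zx=a\sqcup(b\sqcap z)$. We draw three consequences.\\[1mm]
(i) \emph{$x$ is inconsistent.} Indeed, $\sigma_sx$ is inconsistent by Lemma~\ref{incons}.\\[1mm]
(ii) \emph{$x\notin\F_V$.} Otherwise $a=\sigma_0x=x=\sigma_1x=b$.\\[1mm]
(iii) \emph{$x\notin\F^q$.} The substitutions $\sigma_q$ and $\sigma_{-q}$ send $r_1,r_2,s$ into $\{0,1\}$, so they map $\F^q$ into itself. If $x\in\F^q$, then $\F^q$ contains $y=a\sqcup(b\sqcap q)$ and $y'=a\sqcup(b\sqcap-q)$, and therefore also $a=y\sqcap y'$ and $b=y\sqcup y'$. The substitutions $q\mapsto0$ and $q\mapsto1$ then fix $y$, $a$ and $b$. Applying them to the equation defining $y$ gives $a=y=b$, a contradiction.

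\smallskip
Choose a world $w\supseteq\Gamma$. Then $x\in w$, and $x\neq1$ by (i). Let $\nu$ be a negation with $\nu x\in w$, as in Lemma~\ref{local}. For $z\in\F$, let $\nu_z$ be $\nu$ if $z\in\{x,\neg x\}$, the Boolean complement if $z$ is consistent, and $\neg$ in all other cases. By (i), these cases are disjoint, and each is invariant under $z\mapsto\neg z$. Let $t$ be given by Lemma~\ref{twist}.

If $z\notin\{x,\neg x\}$, then $\nu_zz=\neg z$; so $tz=z$ implies $t(\neg z)=\neg z$. By (ii) and (iii), neither $\F_V$ nor $\F^q$ contains $x$ or $\neg x$. Both subalgebras are generated from variables by the Boolean operations and $\neg$, so $t$ fixes them pointwise. In particular $t$ fixes every member of $\Gamma$. It also fixes $x$, which is a Boolean combination of $a$, $b$ and variables. Therefore $t(\neg x)=\nu x\in w$.

The world $t^{-1}(w)$ thus includes $\Gamma$, hence $K$, and it contains $x$ and $\neg x$. It cannot contain $\cons x$, and so $\cons x\notin K$. The last assertion is the case $\beta=\top$.
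\end{proof}

The second application produces belief sets with very few revocable sentences. Fix $n\geq3$ and distinct variables $p_1,\dots,p_n$, with indices read modulo $n$, and put
\[
\lambda_i=\sneg(p_i\lor p_{i+1}).
\]
Each valuation in the two-element BALFI, where $\neg$ is classical, determines a world. Let $v_*$ be the world obtained by making all variables false, and $v_i$ the one obtained by making only $p_i$ true. Then
\begin{equation}\label{table}
\lambda_i\in v_*,\qquad \neg\lambda_i\notin v_*,\qquad \lambda_i\notin v_j\ \text{ iff }\ j\in\{i,i+1\}.
\end{equation}
Since $n\geq 3$ and $\neg$ is injective on $\F$, the $2n$ sentences $\lambda_i,\neg\lambda_i$ are pairwise inequivalent.

\begin{proposition}\label{few}
There is a world $K_n$ containing all the sentences $\lambda_i$ and $\neg\lambda_i$, in which these are, up to equivalence, exactly the revocable sentences.
\end{proposition}
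\begin{proof}
Substituting $\sneg s$ for $p_i$ and $p_{i+1}$ turns $\lambda_i$ into the variable $s$. So $\lambda_i$ is inconsistent, by Lemma~\ref{incons}. By Lemma~\ref{local} there is a negation $\mu_i$ with $\mu_i\lambda_i\in v_*$. Apply Lemma~\ref{twist}, taking for $\nu_z$ the map $\mu_i$ when $z\in\{\lambda_i,\neg\lambda_i\}$, and the Boolean complement otherwise. Put $K_n=t^{-1}(v_*)$.

As $\lambda_i$ is a Boolean combination of variables, $t\lambda_i=\lambda_i$ and $t(\neg\lambda_i)=\mu_i\lambda_i$. Hence $\lambda_i,\neg\lambda_i\in K_n$, and $\cons\lambda_i=\cons\neg\lambda_i\notin K_n$. For any other $z$ we have $t(\cons z)=-(tz\sqcap-tz)=1$, so $\cons z\in K_n$.
\end{proof}

\section{The AGM$\circ$ system: chain postulates}

None of the postulates considered here relates contractions of different belief sets. We therefore fix $K$ and study maps $\alpha\mapsto K\div\alpha$. The results apply to operators defined on all belief sets, one belief set at a time. We begin with the postulates of \cite[Section~5]{cft}.

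\begin{definition}\label{postulates}
A \emph{contraction on $K$} is a map $\alpha\mapsto K\div\alpha$ satisfying the following \emph{basic postulates}:
\begin{description}
\setlength\itemsep{0em}
\item[($\div$closure)] $K\div\alpha$ is a belief set.
\item[($\div$success)] If $R_K(\alpha)$, then $\alpha\notin K\div\alpha$.
\item[($\div$inclusion)] $K\div\alpha\subseteq K$.
\item[($\div$failure)] If $I_K(\alpha)$, then $K\div\alpha=K$.
\item[($\div$relevance)] For each $\beta\in K\setminus(K\div\alpha)$ there is a belief set $X$ with $K\div\alpha\subseteq X\subseteq K$, $\alpha\notin X$ and $\alpha\in X+\beta$.
\item[($\div$extensionality)] If $\alpha\equiv\beta$, then $K\div\alpha=K\div\beta$.
\end{description}
The two \emph{supplementary postulates} are:
\begin{description}
\setlength\itemsep{0em}
\item[($\div$weak conjunctive overlap)] $(K\div\alpha)\cap(K\div\beta)\subseteq K\div(\alpha\land\beta)$, provided that one of $\alpha,\beta$ is a theorem or both are revocable in $K$.
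\item[($\div$conjunctive inclusion)] If $\alpha\notin K\div(\alpha\land\beta)$, then $K\div(\alpha\land\beta)\subseteq K\div\alpha$.
\end{description}
\end{definition}

We recall a standard fact (see \cite{hansson} and \cite[Section~5]{cft}), with its short proof.

\begin{lemma}\label{recovery}
Given closure and inclusion, relevance is equivalent to the conjunction of
\begin{description}
\setlength\itemsep{0em}
\item[($\div$vacuity)] If $\alpha\notin K$, then $K\div\alpha=K$.
\item[($\div$recovery)] If $\beta\in K$, then $\alpha\to\beta\in K\div\alpha$.
\end{description}
\end{lemma}
\begin{proof}
Assume relevance. If some $\beta\in K$ is removed, then $\alpha\in X+\beta\subseteq K$; this gives vacuity. If $\alpha\to\beta$ were removed, some belief set would contain $(\alpha\to\beta)\to\alpha$ and omit $\alpha$, against Peirce's law; this gives recovery.

Conversely, let $\beta\in K\setminus(K\div\alpha)$. By vacuity $\alpha\in K$, so $X=(K\div\alpha)+(\beta\to\alpha)$ is included in $K$. Clearly $\alpha\in X+\beta$. If $\alpha\in X$, then $K\div\alpha$ contains $(\beta\to\alpha)\to\alpha$, which is equivalent to $\alpha\lor\beta$. By recovery it then contains $\beta$, a contradiction.
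\end{proof}

Thus a contraction satisfies $K\div\alpha=K$ whenever $\alpha\notin D_K$. By recovery and closure it also satisfies
\begin{equation}\label{join}
\delta\in K\div\alpha\quad\text{iff}\quad\alpha\lor\delta\in K\div\alpha,\qquad\text{for all }\delta\in K.
\end{equation}

If a belief $\beta$ is lost in contracting by $\alpha$, the agent has shown that she holds $\beta$ no more firmly than $\alpha$. The following postulates, one for each $n\geq2$, require these comparisons to be coherent along sequences.

\begin{description}
\item[($\div$chain$_n$)] If $\alpha_1,\dots,\alpha_n\in D_K$ and $\alpha_{i+1}\notin K\div\alpha_i$ for $1\leq i<n$, then
\[
(K\div\alpha_1)\cap Cn(\{\alpha_1\})\subseteq K\div\alpha_n.
\]
\end{description}

In words, a consequence of $\alpha_1$ that survives the removal of $\alpha_1$ must survive the removal of any belief shown to be held no more firmly than $\alpha_1$.

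\begin{proposition}\label{chain2}
A contraction satisfying ($\div$chain$_2$) satisfies both supplementary postulates.
\end{proposition}
\begin{proof}
{\bf ($\div$weak conjunctive overlap):} If $\alpha$ or $\beta$ is a theorem, use extensionality. If $\alpha\land\beta\notin D_K$, the right-hand side is $K$. In the remaining case $\alpha$, $\beta$ and $\alpha\land\beta$ all belong to $D_K$. Let $\delta\in(K\div\alpha)\cap(K\div\beta)$. By success, $\alpha\land\beta\notin K\div\alpha$. Hence ($\div$chain$_2$) gives $\alpha\lor\delta\in K\div(\alpha\land\beta)$, and likewise for $\beta\lor\delta$. So $(\alpha\land\beta)\lor\delta\in K\div(\alpha\land\beta)$, and \eqref{join} applies.\\[1mm]
{\bf ($\div$conjunctive inclusion):} Let $\alpha\notin K\div(\alpha\land\beta)$. We may assume $\alpha\in D_K$, since otherwise $K\div\alpha=K$. Then $K\div(\alpha\land\beta)\neq K$, so $\alpha\land\beta\in D_K$. If $\delta\in K\div(\alpha\land\beta)$, then ($\div$chain$_2$) for the sequence $\alpha\land\beta,\alpha$ gives $\alpha\lor\delta\in K\div\alpha$. By \eqref{join}, $\delta\in K\div\alpha$.
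\end{proof}

\section{Representation by epistemic entrenchment}

\begin{definition}\label{EE}
An \emph{entrenchment for $K$} is a binary relation $\leq$ on $\mathfrak{Fm}$ such that:
\begin{description}
\setlength\itemsep{0em}
\item[(EE1)] $\leq$ is transitive.
\item[(EE2)] If $\alpha\vdash\beta$, then $\alpha\leq\beta$.
\item[(EE3)] $\alpha\leq\alpha\land\beta$ or $\beta\leq\alpha\land\beta$.
\item[(EE4)] If $K\neq K_\bot$, then $\alpha\notin K$ iff $\alpha\leq\beta$ for all $\beta$.
\item[(EE5)] If $\alpha$ is \emph{maximal}, that is, $\beta\leq\alpha$ for all $\beta$, then $I_K(\alpha)$.
\end{description}
Writing $<$ for the strict part of $\leq$, the map \emph{induced} by $\leq$ is given by
\[
\delta\in K\div\alpha\quad\text{iff}\quad\delta\in K\text{ and }\big(\alpha<\alpha\lor\delta\text{ or }I_K(\alpha)\big).\tag{$G\div$}
\]
A map is \emph{entrenchment-based} if it is induced by some entrenchment for $K$.
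\end{definition}

These conditions and the construction $(G\div)$ are taken from \cite[Section~6]{cft}.\footnote{There the relation is introduced as a subset of $K\times K$, but (EE4) and the proofs apply it to sentences outside $K$. We read it as a relation on all formulas.} The one difference is that the dominance condition (EE2) of that paper includes a further clause:
\begin{description}
\item[(EE2$^\circ$)] If $\cons\beta\in K$, then $\alpha\leq\beta$ for all $\alpha$.
\end{description}
This clause cannot be retained.

\begin{proposition}\label{collapse}
If $K\neq K_\bot$, no relation satisfies (EE1), (EE2), (EE2$^\circ$) and (EE4).
\end{proposition}
\begin{proof}
By Remarks~\ref{basic}(1), $\cons\bot\in K$. So $\top\leq\bot$ by (EE2$^\circ$), while $\bot\leq\beta$ for every $\beta$ by (EE2). Now (EE1) and (EE4) give $\top\notin K$, which is absurd.
\end{proof}

One might try restricting (EE2$^\circ$) to strongly accepted sentences. Proposition~\ref{strong} will show that this still excludes every tame belief set except $Cn(\emptyset)$.

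\begin{remarks}\label{rem-EE}
\rm (1) By (EE1)--(EE3), an entrenchment is a total preorder that respects $\equiv$. If $\alpha$ is revocable, then $U_\alpha=\{\delta:\alpha<\delta\}$ is a belief set. Indeed, it contains $\top$ by (EE5), it is upward closed by (EE2), and it is closed under conjunction by (EE3).\\[1mm]
(2) Let $\mathcal H$ be a family of belief sets, linearly ordered by inclusion, whose largest member is $K$. Suppose that every sentence of $D_K$ is omitted by some member. Put $\alpha\leq\beta$ iff every member of $\mathcal H$ containing $\alpha$ contains $\beta$. This is an entrenchment for $K$. Conditions (EE1) and (EE2) are clear, and (EE3) holds because $\mathcal H$ is a chain. A sentence outside $K$ lies in no member, whereas $\alpha\not\leq\bot$ if $\alpha\in K\neq K_\bot$; this gives (EE4). A maximal sentence lies in every member, hence in $K\setminus D_K$; this gives (EE5). Such families are the syntactic form of Grove's systems of spheres \cite{grove}.\\[1mm]
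(3) Taking $\mathcal H=\{K,Cn(\emptyset)\}$, we see that every belief set has an entrenchment.
\end{remarks}

We first treat arbitrary belief sets.

\begin{theorem}\label{general-rep}
Let $K$ be a belief set of \rcbr\ or \rcie. A map $\alpha\mapsto K\div\alpha$ is entrenchment-based iff it satisfies the basic postulates and ($\div$chain$_n$) for every $n\geq2$. In that case it satisfies both supplementary postulates, and every entrenchment inducing it satisfies
\[
\alpha\leq\beta\quad\text{iff}\quad\alpha\notin K\div(\alpha\land\beta),\qquad\text{whenever }R_K(\alpha\land\beta).\tag{$C_R$}
\]
\end{theorem}
\begin{proof}
{\bf From entrenchments to postulates.} Let $\leq$ induce $\div$. Inclusion and failure are immediate. Extensionality follows from replacement and Remarks~\ref{rem-EE}(1). For the other basic postulates we may assume that $\alpha$ is revocable, so that
\[
K\div\alpha=\{\delta\in K:\alpha\lor\delta\in U_\alpha\}.
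\]
This is a belief set, because $K$ and $U_\alpha$ are belief sets and $\lor$ distributes over $\land$. It omits $\alpha$, because $\alpha\notin U_\alpha$. Recovery holds because $\alpha\lor(\alpha\to\beta)$ is a theorem. If $\alpha\notin K$, then $U_\alpha=K$ by (EE4), which gives vacuity. Relevance follows from Lemma~\ref{recovery}.

Let $\alpha_1,\dots,\alpha_n$ be as in ($\div$chain$_n$). From $\alpha_{i+1}\in K\setminus(K\div\alpha_i)$ we get $\alpha_{i+1}\leq\alpha_i\lor\alpha_{i+1}\leq\alpha_i$. If $\alpha_1\vdash\delta$ and $\delta\in K\div\alpha_1$, then
\[
\alpha_n\leq\alpha_1<\alpha_1\lor\delta\equiv\delta\leq\alpha_n\lor\delta,
\]
so $\delta\in K\div\alpha_n$. The supplementary postulates now follow from Proposition~\ref{chain2}.

For $(C_R)$, let $\alpha\land\beta$ be revocable, so that $K\neq K_\bot$. If $\alpha\notin K$, both sides hold. If $\alpha\in K$, the right-hand side says that $\alpha\leq\alpha\land\beta$. By (EE1)--(EE3) this is equivalent to $\alpha\leq\beta$.\\[2mm]
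{\bf From postulates to entrenchments.} For $\alpha,\beta\in D_K$ write $\beta\trianglelefteq\alpha$ if there is a sequence $\alpha=\alpha_1,\dots,\alpha_n=\beta$ in $D_K$, with $n\geq1$, such that $\alpha_{i+1}\notin K\div\alpha_i$ for all $i<n$. This is a preorder. Extending the associated partial order to a linear order, we obtain a total preorder $\preceq$ on $D_K$ that contains $\trianglelefteq$ and has the same equivalence classes. For $\alpha\in D_K$ put
\[
H_\alpha=\bigcap\{K\div\beta:\beta\in D_K,\ \beta\preceq\alpha\}.
\]
By success, $\alpha\notin H_\alpha$. So the chain $\mathcal H=\{K\}\cup\{H_\alpha:\alpha\in D_K\}$ defines an entrenchment $\leq$, by Remarks~\ref{rem-EE}(2). We claim that
\begin{equation}\label{claim}
\text{if }\alpha\in D_K\text{ and }\alpha\vdash\delta,\text{ then}\qquad\delta\in K\div\alpha\quad\text{iff}\quad\alpha<\delta.
\end{equation}
Suppose that $\delta\in K\div\alpha$, and let $\beta\preceq\alpha$. If $\alpha\in K\div\beta$, then $\delta\in K\div\beta$ by closure. Otherwise $\alpha\trianglelefteq\beta$, so $\alpha$ and $\beta$ are equivalent for $\preceq$, and hence for $\trianglelefteq$. Then $\beta\trianglelefteq\alpha$, and the chain postulates give $\delta\in K\div\beta$ again. Thus $H_\alpha$ contains $\delta$ and omits $\alpha$, whence $\alpha<\delta$.

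Conversely, suppose that some member of $\mathcal H$ contains $\delta$ and omits $\alpha$. Since $\alpha\in K$, it has the form $H_\gamma$, and $\alpha\notin K\div\beta$ for some $\beta\preceq\gamma$. Then $\alpha\preceq\beta\preceq\gamma$, so $\delta\in H_\gamma\subseteq K\div\alpha$. This proves \eqref{claim}.

For $\alpha\in D_K$, condition $(G\div)$ follows from \eqref{join} and from \eqref{claim} applied to $\alpha\lor\delta$. For $\alpha\notin D_K$, both $\div$ and the contraction induced by $\leq$ return $K$.
\end{proof}

\begin{remark}
\rm The first half of this proof gives the eight postulates of \cite[Theorem~6.4]{cft} from a weaker hypothesis, which every belief set can meet. That theorem also asserts a condition $(C\leq)$, consisting of $(C_R)$ together with the statement that $\alpha\leq\beta$ whenever $I_K(\alpha\land\beta)$. The latter statement is immediate from (EE2$^\circ$). It is false for every entrenchment of a non-trivial belief set, as $\alpha=\top$ and $\beta=\bot$ show.
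\end{remark}

We come to the main result. On tame belief sets no postulate has to be added to those of \cite{cft}, and the whole ordering can be read off the contraction, including the positions of the irrevocable sentences.

\begin{theorem}\label{tame-rep}
Let $K$ be a tame belief set of \rcbr\ or \rcie. Then $(G\div)$ defines a bijection from the entrenchments for $K$ onto the contractions on $K$ that satisfy weak conjunctive overlap and conjunctive inclusion. Its inverse is determined, for all $\alpha$ and $\beta$, by
\[
\alpha<\beta\quad\text{iff}\quad\text{for some }\gamma,\ \ \beta\in K\div(\beta\land\gamma)\ \text{ and }\ \alpha\notin K\div(\beta\land\gamma).\tag{$C{<}$}
\]
Moreover, in every entrenchment for $K$ the maximal sentences are exactly the theorems.
\end{theorem}
\begin{proof}
By Theorem~\ref{general-rep}, every entrenchment induces a contraction of the stated kind.\\[2mm]
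{\bf Surjectivity.} Let $\div$ be a contraction satisfying the supplementary postulates. By Theorem~\ref{general-rep}, it suffices to derive ($\div$chain$_n$) for each $n$. We first note a restricted form of the classical partial antitony property \cite{agm}. Suppose that $\varphi\in D_K$, that $\psi$ is a theorem or belongs to $D_K$, and that $\vdash\varphi\lor\psi$. Then
\begin{equation}\label{anti}
(K\div\varphi)\cap Cn(\{\varphi\})\subseteq K\div(\varphi\land\psi).
\end{equation}
Indeed, $\varphi\in K\div\psi$ by \eqref{join}. So $Cn(\{\varphi\})\subseteq K\div\psi$, and weak conjunctive overlap applies.

Suppose that ($\div$chain$_n$) fails. Then there are $\alpha_1,\dots,\alpha_n\in D_K$ and a sentence $\alpha_{n+1}$ such that
\[
\alpha_1\vdash\alpha_{n+1},\qquad\alpha_{n+1}\in K\div\alpha_1,\qquad\alpha_{i+1}\notin K\div\alpha_i\quad(1\leq i\leq n).
\]
For $1\leq i\leq n$ choose a world $w_i\supseteq K\div\alpha_i$ omitting $\alpha_{i+1}$. By recovery $\alpha_i\to\alpha_{i+1}\in w_i$, so $w_i$ omits $\alpha_i$ as well. Apply Proposition~\ref{split} to these worlds and to the set $V$ of variables of $\alpha_1,\dots,\alpha_{n+1}$. With the resulting $\theta$, put
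\[
\alpha_i'=\alpha_i\lor\theta\quad(1\leq i\leq n+1),\qquad\kappa=\alpha_1\land\dots\land\alpha_n,\qquad\kappa'=\kappa\lor\theta.
\]
The sentences $\alpha_1,\dots,\alpha_n,\kappa$ are non-theorems in $K\cap\F_V$. Hence $D_K$ contains $\kappa'$, and it contains $\alpha_i'$ and $\alpha_i\lor\sneg\theta$ for $i\leq n$. Note that $\kappa'\equiv\alpha_1'\land\dots\land\alpha_n'$, and that $w_i$ omits $\alpha_i'\lor\alpha_{i+1}'$.\\[1mm]
\emph{Step 1: $\alpha_{i+1}'\notin K\div\alpha_i'$ for $1\leq i\leq n$.} Otherwise $\alpha_i'\lor\alpha_{i+1}'$ is a consequence of $\alpha_i'$ belonging to $K\div\alpha_i'$. Apply \eqref{anti} with $\varphi=\alpha_i'$ and $\psi=\alpha_i\lor\sneg\theta$, whose conjunction is equivalent to $\alpha_i$. We obtain $\alpha_i'\lor\alpha_{i+1}'\in K\div\alpha_i\subseteq w_i$, which is false.\\[1mm]
\emph{Step 2: $\alpha_{n+1}'\notin K\div\kappa'$.} By success and closure, $\alpha_j'\notin K\div\kappa'$ for some $j\leq n$. Whenever $i\leq n$ and $\alpha_i'\notin K\div\kappa'$, conjunctive inclusion gives $K\div\kappa'\subseteq K\div\alpha_i'$, because $\kappa'\equiv\alpha_i'\land\kappa'$. By Step~1, $\alpha_{i+1}'\notin K\div\kappa'$. Induction from $j$ proves the assertion.\\[1mm]
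\emph{Step 3: $\alpha_{n+1}'\in K\div\kappa'$.} As $w_1$ omits $\alpha_1'$, so does $K\div\alpha_1$. Since $\alpha_1\equiv\alpha_1'\land\alpha_1$, conjunctive inclusion gives $K\div\alpha_1\subseteq K\div\alpha_1'$. Therefore $\alpha_{n+1}'$ belongs to $K\div\alpha_1'$, and it is a consequence of $\alpha_1'$. Put $\psi=(\alpha_1\to\kappa)\lor\theta$. Since $\alpha_1\to\kappa\in K\cap\F_V$, the sentence $\psi$ is a theorem or belongs to $D_K$. Also $\vdash\alpha_1'\lor\psi$ and $\alpha_1'\land\psi\equiv\kappa'$. So \eqref{anti} gives the assertion.

\smallskip
Steps 2 and 3 contradict each other, and hence ($\div$chain$_n$) holds.\\[2mm]
{\bf Condition $(C{<})$ and injectivity.} Let $\leq$ induce $\div$, and recall that $K\neq K_\bot$. Suppose first that $\chi=\beta\land\gamma$ satisfies $\beta\in K\div\chi$ and $\alpha\notin K\div\chi$. Then $\beta\in K$. If $\alpha\notin K$, we get $\alpha<\beta$ from (EE4). If $\alpha\in K$, then $\chi$ is revocable, and $(G\div)$ gives
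\[
\alpha\leq\chi\lor\alpha\leq\chi<\chi\lor\beta\equiv\beta.
\]

Now suppose that $\alpha<\beta$. Then $\beta\in K$ and $\beta\nvdash\alpha$. If $\alpha\notin K$, take $\gamma=\bot$, for which $K\div(\beta\land\gamma)=K$. If $\alpha\in K$, take $\theta$ from Proposition~\ref{split} for the variables of $\alpha$ and $\beta$. Since $\alpha\equiv(\alpha\lor\theta)\land(\alpha\lor\sneg\theta)$, by (EE3) there is $\eta\in\{\theta,\sneg\theta\}$ such that $\gamma:=\alpha\lor\eta$ satisfies $\gamma\leq\alpha$. The sentence $\chi=\beta\land\gamma$ is revocable by the choice of $\theta$. From $\chi\leq\gamma\leq\alpha<\beta$ we get $\beta\in K\div\chi$. As $\beta\not\leq\chi$, condition (EE3) gives $\gamma\leq\chi$. Since $\chi\lor\alpha\vdash\gamma$, it follows that $\chi\lor\alpha\leq\chi$, and so $\alpha\notin K\div\chi$.

This proves $(C{<})$. A total preorder is determined by its strict part, so injectivity follows.\\[2mm]
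{\bf Maximal sentences.} Theorems are maximal by (EE2). A maximal $\alpha$ belongs to $K$, by (EE4). If it were not a theorem, Proposition~\ref{split} would give a revocable consequence $\alpha\lor\theta$. This would be maximal too, against (EE5).
\end{proof}

By the last assertion, the entrenchments for a tame belief set are precisely the relations satisfying the five postulates of G\"ardenfors and Makinson \cite{gm}, read in $\mathbf L$. The hypothesis of tameness cannot be dropped, as the belief sets of Proposition~\ref{few} show.

\begin{theorem}\label{sharp}
For each $n\geq3$ there are a belief set $K$ and a contraction $\div$ on $K$ such that:
\begin{enumerate}
\setlength\itemsep{0em}
\item on any $n-1$ inputs, $\div$ agrees with some entrenchment-based contraction on $K$;
\item $\div$ satisfies both supplementary postulates, and ($\div$chain$_m$) for $2\leq m<n$;
\item $\div$ violates ($\div$chain$_n$), and so is not entrenchment-based.
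\end{enumerate}
\end{theorem}
\begin{proof}
Let $K=K_n$, with $\lambda_i$, $v_i$ and $v_*$ as in \eqref{table}. Define
\[
K\div\varphi=\begin{cases}
K\cap v_{i+1}&\text{if }\varphi\equiv\lambda_i,\\
K\cap v_*&\text{if }\varphi\equiv\neg\lambda_i,\\
K&\text{otherwise.}
\end{cases}
\]
(1) Given $n-1$ inputs, choose $k$ such that none is equivalent to $\lambda_k$. Consider the list of $n+2$ worlds
\[
K,\ v_*,\ v_k,\ v_{k-1},\ \dots,\ v_{k-n+1}.
\]
The intersections of its non-empty initial segments form a family as in Remarks~\ref{rem-EE}(2), by \eqref{table} and Proposition~\ref{few}. Let $\leq$ be the resulting entrenchment. If $\varphi$ is revocable and $w$ is the first world in the list that omits it, then $\varphi<\varphi\lor\delta$ iff $\delta\in w$. So the induced contraction sends $\varphi$ to $K\cap w$.

The first world omitting $\neg\lambda_i$ is $v_*$. For $i\neq k$, the first world omitting $\lambda_i$ is $v_{i+1}$, since it precedes $v_i$. Irrevocable inputs yield $K$. Hence the induced contraction agrees with $\div$ on all inputs not equivalent to $\lambda_k$.\\[1mm]
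(2) An instance of a basic postulate involves at most two inputs, and an instance of ($\div$chain$_m$) at most $m$. By (1) and Theorem~\ref{general-rep}, $\div$ is a contraction satisfying ($\div$chain$_m$) for $2\leq m<n$. Proposition~\ref{chain2} gives the supplementary postulates.\\[1mm]
(3) We have $\lambda_i\in D_K$ and $\lambda_{i+1}\notin K\cap v_{i+1}=K\div\lambda_i$. The sentence $\sneg p_1$ follows from $\lambda_1$ and belongs to $K\cap v_2=K\div\lambda_1$. It does not belong to $K\cap v_1=K\div\lambda_n$.
\end{proof}

Say that a postulate has \emph{width $m$} if it can be put in the form
\[
\text{for all }\varphi_1,\dots,\varphi_m:\quad P(K,\varphi_1,\dots,\varphi_m,K\div\varphi_1,\dots,K\div\varphi_m),
\]
where $P$ is any condition on the displayed arguments. The condition may quantify over formulas or sets of formulas, as relevance does. Each postulate in Definition~\ref{postulates} has width at most $3$.

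\begin{corollary}\label{width}
No set of postulates of bounded width characterizes the entrenchment-based contractions on all belief sets of $\mathbf L$. In particular, no finite set of postulates of finite width does so.
\end{corollary}
\begin{proof}
Let $m$ bound the widths, and take $n\geq3$ with $n>m$. By Theorem~\ref{sharp}(1), any postulate of width at most $m$ that holds for all entrenchment-based contractions also holds for the contraction constructed there. That contraction is not entrenchment-based.
\end{proof}

\subsection{Strong Acceptance, Connections and Examples}

The clause (EE2$^\circ$) was meant to make strongly accepted beliefs the most entrenched ones. We can say exactly when this is possible.

\begin{proposition}\label{strong}
A belief set $K\neq K_\bot$ has an entrenchment in which all strongly accepted sentences are maximal iff $S_K$ is a belief set. The only tame belief set with this property is $Cn(\emptyset)$.
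\end{proposition}
\begin{proof}
The maximal sentences of an entrenchment form a belief set by (EE1)--(EE3), and it is included in $S_K$ by (EE4) and (EE5). This proves necessity. For sufficiency apply Remarks~\ref{rem-EE}(2) to $\{K,S_K\}$.

If $K=Cn(\emptyset)$, then $S_K=K$. Now let $K$ be tame and contain a non-theorem $\beta$, and put $\beta^*=\neg\sneg\beta$. From $\vdash\sneg\beta\lor\neg\sneg\beta$ we get $\beta\vdash\beta^*$. From $\neg\beta^*\equiv\sneg\beta$ we get $\cons\beta^*\equiv\sneg(\beta^*\land\sneg\beta)$, so $\beta\vdash\cons\beta^*$. Thus $\beta^*\in S_K$. If $\beta^*$ were a theorem, then $\sneg\beta\equiv\neg\top\equiv\bot$, contrary to the choice of $\beta$. By Theorem~\ref{tame-rep}, $\beta^*$ is maximal in no entrenchment for $K$.
\end{proof}

This also locates AGM$\circ$ with respect to the \emph{shielded contraction} of Ferm\'e and Hansson \cite{fh}, an earlier model in which some non-tautological beliefs cannot be contracted. Under their postulate of persistence, a belief that survives its own contraction survives every contraction. In AGM$\circ$ persistence fails on each tame $K\neq Cn(\emptyset)$. The sentence $\beta^*$ above has a revocable consequence $\beta^*\lor\theta$, and success and closure force $\beta^*\notin K\div(\beta^*\lor\theta)$. On these belief sets, strong acceptance protects a non-theorem against a direct request for its removal, but it can still be lost when something else is removed.

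\begin{example}
\rm The normative example in \cite[Section~6.1]{cft} leads to the belief set
\[
K'=Cn(\{T\to D,\ D\to H,\ T\land\neg H\}),
\]
where $T$, $D$ and $H$ are variables. It contains the contradiction $H\land\neg H$. It is non-trivial, because substituting one variable $s$ for all three turns the conjunction of its axioms into $s\land\neg s$, which is non-zero by Lemma~\ref{incons}. So $K'$ is tame. By Theorem~\ref{tame-rep}, any policy for retracting norms from $K'$ that obeys the eight postulates is governed by exactly one ordering of priorities. The same holds at each later stage of a sequence of contractions, since a belief set included in a tame one is tame.
\end{example}

\section{Conclusion}

Once the clause (EE2$^\circ$) is removed, the construction of \cite{cft} applies to every belief set of \rcbr\ and \rcie. On tame belief sets it gives a one-to-one correspondence between entrenchments and contractions satisfying the eight postulates of that paper. On arbitrary belief sets its range is described by the basic and chain postulates, and no postulates of bounded width can take their place. The difference comes from the distribution of revocable sentences. In a tame belief set, finitely many non-theorems can be weakened simultaneously so that they and their conjunction are revocable. In general, a belief set may have only finitely many revocable sentences up to equivalence.

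Tameness is a sufficient condition, and we have not determined exactly which belief sets make the eight postulates complete. It also remains to find corresponding representations for the external revision and semi-revision operators of \cite{tcr}, in which the belief set being contracted varies with the input.

\end{document}
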